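# Untolled Slot Reporting in the Bottleneck Model: Equilibrium Pooling and the Value of the Toll

Claude

*Autonomous unpublished manuscript*

## Abstract

In the slot-based mechanism of Sakai and Kawase (2026), users of a bottleneck select time slots and are scheduled in the order of their selections. Those authors show that truthful reporting fails if the toll is removed. We determine what users do instead and what it costs, for a continuum of users with single-peaked demand and a fixed, fully used assignment window.

For a broad class of strictly convex schedule costs, every equilibrium pools users into a number of slots that is bounded independently of the slot width. For the symmetric quadratic cost, every sufficiently fine menu has an equilibrium in which nobody prefers to travel outside the window. Each such equilibrium gives every user an expected cost no higher than under queueing, and recovers at least half of the gain from optimal tolling. No incentive compatible mechanism without money can guarantee more than half.

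Symmetry of the cost matters. For an asymmetric quadratic cost, uniform demand and vanishing congestion, the loss is an unbounded multiple of the gain from tolling. It becomes a vanishing fraction of that gain if the operator enforces a slightly earlier window and offers a fine menu.

## 1. Introduction

### 1.1 Background and Motivation

An operator who controls access to a bottleneck can prevent queues without charging anyone. The remaining difficulty is to learn who should pass when. Sakai and Kawase (2026) let each user select one slot from a menu of width $\Delta$. The operator serves the slots in order, randomizes within each slot, and charges the shadow price of capacity. Under suitable conditions, the gain from misreporting and the efficiency loss under truthful reports are both $O(\Delta^2)$. Without the toll, the gain from misreporting stays bounded away from zero. They conclude that the toll is essential for realized efficiency.

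That argument rules out the truthful profile but does not identify what replaces it. Since many reservation systems are free of charge, the replacement matters. We ask two questions. What are the equilibria of the untolled mechanism? How much of the gain from congestion pricing actually requires money?

A force that is absent at the truthful profile drives the answers. A popular slot receives a long assignment interval, so its users face an uncertain arrival time. With convex schedule costs, this uncertainty acts as a price.

### 1.2 Main Results

Let $R$ be the revenue of the optimal toll. It is also the cost of the queue that this toll eliminates, and hence the full gain from tolling. Let $L$ be the excess of social cost over the dynamic system optimum (DSO). Put $\eta=1-\mu/\nu^{\mathrm{peak}}$, where $\mu$ is the capacity and $\nu^{\mathrm{peak}}$ is the peak demand rate. Demand is single-peaked, and the window is the active period of the DSO unless stated otherwise.

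First, refinement of the menu stops having any effect. If the cost is strictly convex and either even or asymptotically quadratic on each side of zero, the number of slots used in equilibrium is bounded independently of $\Delta$. All sufficiently fine menus have the same equilibrium outcomes (Theorem 3.1).

Second, the untolled mechanism can improve on the queue for everyone. Call an equilibrium *voluntary* if no user prefers to pass outside the window. For the symmetric quadratic cost, voluntary equilibria exist for all sufficiently fine menus. They are exactly the equilibria in which no user's expected cost exceeds its cost under queueing. The same holds for symmetric demand and even costs with concave marginal cost, such as $|z|^a$ with $1<a\le2$ (Theorem 4.1).

Third, for the symmetric quadratic cost we prove (Theorem 5.2)

$$
L\le \frac R2\quad\text{in every voluntary equilibrium},
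\qquad
L\ge\Big(\frac12-\frac{3\eta}4\Big)R\quad\text{for every mechanism without money}.
$$

The lower bound allows arbitrary lotteries over the window and arbitrary waiting. At its voluntary equilibria, the untolled slot menu therefore attains the best worst-case guarantee available without money.

Finally, for uniform demand and a quadratic cost that penalizes lateness more than earliness, $L/R\to\infty$ as $\eta\to0$. With a fine menu and an enforced window that opens slightly earlier, $L/R\to0$ instead (Proposition 7.1).

### 1.3 Related Work

The closest result is the lower bound on the untolled misreporting gain in Sakai and Kawase (2026, Section 7.2). We use their mechanism and their individual cost.

Within the model of Vickrey (1969), Liu, Yang and Yin (2015) bound the efficiency of a highway reservation system and propose auctions to mitigate the loss from heterogeneity. Fosgerau (2011) shows that an unpriced fast lane is Pareto improving for identical users. Lamotte, de Palma and Geroliminis (2022) find that, with heterogeneous users, random priority saves cost but typically harms those who do not receive it. Our Pareto comparison is made before the lottery is drawn. Laih (1994) shows that a single-step toll removes half of the queueing delay when users share a preferred time, and Jalota, Di and Elmachtoub (2026) give guarantees for static tolls when preferred times are uniform. These last two results use payments.

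Untolled reports resemble cheap talk, and our interval equilibria parallel those of Crawford and Sobel (1982). Here capacity, rather than a receiver's inference, determines the response to a message. Voluntariness plays a role similar to the boundary condition of Chen, Kartik and Sobel (2008). McAfee (2002) obtains a factor of one half for coarse matching, measured against random matching.

That variance can replace transfers under quadratic loss is known from Goltsman et al. (2009) and Kováč and Mylovanov (2009). Our welfare identity adapts the envelope calculation of the former to a capacity constraint. It handles nonuniform demand through Khinchine's (1938) representation of unimodal laws. Our existence proof for the quadratic cost minimizes an energy of Frenkel–Kontorova type (Aubry and Le Daeron 1983).

We know of no earlier equilibrium analysis of the untolled slot mechanism, and of no earlier sharp bound over all mechanisms without money in this model.

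### 1.4 Paper Organization

Section 2 gives the model and Section 3 characterizes the equilibria. Sections 4 and 5 treat individual and social costs. Section 6 solves examples, Section 7 examines the assumptions, and Section 8 concludes. The proofs are in the appendix.

## 2. Basic Assumptions

### 2.1 Network, Users and Schedule Delay Cost

A mass $N$ of nonatomic users passes a bottleneck of capacity $\mu$ during the window $[0,T]$, where $T=N/\mu$. The window is fixed before reports are made. A user's preferred arrival time $\theta$, its *type*, is private. Arrival at time $t$ costs $c(\theta-t)$.

**Assumption 2.1 (Demand).** Types have a density $\nu$ of total mass $N$ on $[\theta^-,\theta^+]\subset(0,T)$. The density is continuous on this interval and positive in its interior. It is nondecreasing up to a mode $m$ and nondecreasing after it.

We write $\nu^{\mathrm{peak}}=\nu(m)$. The support is shorter than the window, so $\eta=1-\mu/\nu^{\mathrm{peak}}$ lies in $(0,1)$.

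**Assumption 2.2 (Cost).** The function $c$ is continuously differentiable and strictly convex, with minimum $c(0)=0$. Either $c$ is even, or $c(z)/z^2$ has a finite positive limit on each side of $0$.

This covers the symmetric and asymmetric quadratic costs used by Sakai and Kawase.

### 2.2 Toll and Queue Benchmarks

The DSO serves users in order of type, so type $\theta$ arrives at $\tau(\theta)=\mu^{-1}\int_{\theta^-}^{\theta}\nu$. Define

$$
\vartheta=\tau^{-1},\qquad u(t)=\vartheta(t)-t,\qquad p(t)=\int_0^t c'(u(s))\,ds .
$$

Thus $u(t)$ is the earliness of the user served at $t$, and $p$ is the optimal toll. The optimal social cost and the toll revenue are

$$
J^*=\mu\int_0^T c(u(t))\,dt,\qquad R=\mu\int_0^T p(t)\,dt .
$$

**Assumption 2.3 (Window).** The window is the active period of the DSO. That is, its start time satisfies the first-order condition $p(T)=0$.

Assumptions 2.1–2.3 are in force unless stated otherwise. Let

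$$
V(\theta)=\min_{t\in[0,T]}\{c(\theta-t)+p(t)\}.
$$

**Lemma 2.1 (Benchmark).**

(a) The function $u$ has a unique zero $t^\circ$. It is positive before $t^\circ$ and negative after it. For some $\kappa\in(0,1)$, we have $\kappa|t-t^\circ|\le|u(t)|\le|t-t^\circ|$ on $[0,T]$.

(b) The toll is positive on $(0,T)$, and the minimum defining $V(\theta)$ is attained only at $\tau(\theta)$. Moreover,

$$
V'(\theta)=c'(\theta-\tau(\theta)),\qquad V(\theta^-)=c(\theta^-),\qquad V(\theta^+)=c(\theta^+-T).
$$

*Proof.* Appendix A.1.

The value $V(\theta)$ is the cost of type $\theta$ under the optimal toll, before any rebate. It is also that type's cost in the uncontrolled queueing equilibrium, provided $c'(u)$ stays below the value of waiting time (Iryo and Yoshii 2007; Akamatsu et al. 2021; see Sakai, Akamatsu and Satsukawa 2026 for corridors). The queue therefore has social cost $J^*+R$. We use this equivalence only to interpret $V$ and $R$.

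## 3. The Untolled Slot-Based Mechanism

### 3.1 Operational Rules

Each user selects one of $M=T/\Delta$ ordered slots. By the sorting property (Sakai and Kawase 2026, Section 3.3), the operator gives the slots consecutive intervals of the window. A slot selected by a mass $d$ receives an interval of length $d/\mu$. Its users are placed uniformly at random in that interval, and nothing is paid.

An unused slot receives a single point, at which a lone deviator would be served. This is the limit of its interval as the load tends to zero.

An *equilibrium* is a profile in which almost every user selects a slot of least expected cost. The used slots define a partition $0=t_0<\dots<t_K=T$. Write

$$
W_i=t_i-t_{i-1},\qquad b_i=\vartheta(t_i),\qquad u_i=u(t_i),\qquad
C_i(\theta)=\frac1{W_i}\int_{t_{i-1}}^{t_i}c(\theta-t)\,dt .
$$

Let $U(\theta)$ be the equilibrium cost of type $\theta$. The social cost is $J=\int U\nu$, and the efficiency loss is $L=J-J^*$.

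### 3.2 Equilibrium Pattern

**Lemma 3.1 (Equilibrium conditions).** A vector of slot loads arises in an equilibrium if and only if the following hold.

- **(E1)** The used slots are consecutive in the menu.
- **(E2)** $C_i(b_i)=C_{i+1}(b_i)$ for $1\le i<K$.
- **(E3)** If the first slot of the menu is unused, then $C_1(\theta^-)\le c(\theta^-)$. If the last is unused, then $C_K(\theta^+)\le c(\theta^+-T)$.

In that case the types in $(b_{i-1},b_i)$ select the $i$th used slot. Any partition satisfying (E2) has

$$
-W_i<u_i<W_{i+1}\qquad(1\le i<K). \tag{1}
$$

*Proof.* Appendix A.2.

**Definition 3.1 (Voluntary equilibrium).** An equilibrium is *voluntary* if both inequalities in (E3) hold, whether or not the end slots are used.

By the single-crossing argument in Appendix A.2, this means that no user prefers to pass at or before time $0$, or at or after time $T$, when the road is empty. Equivalently, the equilibrium survives the addition of an unused slot at each end of the menu.

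For $c(z)=\beta z^2$, direct integration turns (E2) into

$$
W_{i+1}-W_i=3u_i, \tag{2}
$$

and voluntariness into

$$
W_1\le3\theta^-,\qquad W_K\le3(T-\theta^+). \tag{3}
$$

Since $p'=2\beta u$, the intervals widen exactly where the absent toll would rise.

### 3.3 Saturation of the Menu

**Theorem 3.1 (Bounded number of used slots).** An equilibrium exists for every $M$. There is an integer $\bar K$, depending only on $(\nu,\mu,c)$, such that every partition satisfying (E2) has $K\le\bar K$. If $c$ is even, one may take

$$
\bar K=\Big\lfloor 2+\frac{2T}{\min\{\theta^-,\,T-\theta^+\}}\Big\rfloor .
$$

The set of equilibrium partitions is the same for all $M>\bar K$. The infimum of $L$ over all menus and all equilibria is positive.

*Proof.* Appendix A.3.

Without the toll, the resolution of reporting is thus limited by the users' incentives, however many slots the operator offers.

## 4. Individual Cost Analysis

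We consider two cases:

- **(Q)** $c(z)=\beta z^2$ with $\beta>0$, and any demand satisfying the standing assumptions.
- **(S)** $c$ is even, $c'$ is concave on $[0,\infty)$, and $\nu$ is symmetric about $T/2$.

**Theorem 4.1 (Pareto comparison with the queue).** Assume (Q) or (S).

(a) A voluntary equilibrium exists for every $M>\bar K$.

(b) For any $M$, an equilibrium satisfies $U(\theta)\le V(\theta)$ for all $\theta$ if and only if it is voluntary.

*Proof.* Appendix A.4.

The proof is a maximum principle. In any equilibrium, $U-V$ is largest at one of the two extreme types. These are the types that meet no queue in the benchmark, so their benchmark cost is the cost of passing at the edge of the window. Voluntariness protects them, and hence everyone.

## 5. Efficiency Analysis

This section assumes (Q).

### 5.1 Mechanisms Without Money

**Definition 5.1.** A *mechanism without money* measurably assigns to each type $\theta$ a random arrival time $t_\theta\in[0,T]$ and a random waiting cost $y_\theta\ge0$ of finite mean. The aggregate arrival rate is at most $\mu$, and for all types $\theta,\theta'$,

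$$
U(\theta):=\mathbb E[c(\theta-t_\theta)+y_\theta]\le\mathbb E[c(\theta-t_{\theta'})+y_{\theta'}].
$$

As before, $J=\int U\nu$ and $L=J-J^*$. The total waiting cost is $Q=\int\mathbb E[y_\theta]\,\nu(\theta)\,d\theta$.

The definition covers the equilibria of every anonymous unpriced scheme that serves all users within the window. The slot equilibria have $y_\theta=0$. The queue has $t_\theta=\tau(\theta)$ and $y_\theta=p(\tau(\theta))$.

Extend $\nu$ by zero and define the Stieltjes measure $d\zeta=(m-\theta)\,d\nu(\theta)$. Single-peakedness makes $\zeta$ nonnegative. Its mass is $N$, and $\zeta/N$ is Khinchine's mixing distribution.

**Theorem 5.1 (Welfare identity).** Under (Q), $\int V\,d\zeta=3J^*$, and every mechanism without money satisfies

$$
L=\frac R2+\frac Q2-\frac12\int(V-U)\,d\zeta . \tag{4}
$$

*Proof.* Appendix A.5.

In particular, any such mechanism that eliminates waiting and leaves nobody worse off than the queue recovers at least half of $R$.

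### 5.2 The One-Half Bound

**Theorem 5.2 (Value of the toll).** Assume (Q).

(a) Every voluntary equilibrium of the untolled slot mechanism has $L\le R/2$. Equality occurs for a sequence of uniform demands with $\eta\to0$.

(b) Every mechanism without money has

$$
L\ \ge\ \frac R2-\frac32J^*\ \ge\ \Big(\frac12-\frac{3\eta}4\Big)R .
$$

If $\nu$ is symmetric, this remains true when arrival times may be arbitrary real random variables with finite second moments.

Consequently, no mechanism without money guarantees $L\le\alpha R$ for all single-peaked demands with a constant $\alpha<1/2$.

*Proof.* Appendix A.6.

The two parts also compare mechanisms on each instance. No mechanism in Definition 5.1 improves on a voluntary slot equilibrium by more than $3\eta R/4$.

## 6. Numerical Examples

Uniform demand can be solved in closed form.

**Proposition 6.1 (Uniform demand).** Assume (Q) and uniform $\nu$. Define $\omega\in(0,2\pi/3)$ by $\cos\omega=1-3\eta/2$, and let $M\ge\pi/\omega+1$. Then every equilibrium is voluntary. The values of $K$ that occur are exactly the two integers in $[\pi/\omega-1,\ \pi/\omega+1)$. If $K\omega\ne\pi$, the partition is unique and

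$$
t_i=\frac T2+\frac T2\,\frac{\sin((i-K/2)\omega)}{\sin(K\omega/2)},
\qquad
\frac LR=\frac{3\cos^2(\omega/2)}{4\sin^2(K\omega/2)}-\frac14 . \tag{5}
$$

*Proof.* Appendix A.7.

The table evaluates (5) at the three load levels considered by Sakai and Kawase.

| Load $\nu/\mu$ | $\eta$ | Slots used | $L/R$ | Lower bound of Theorem 5.2(b) |
|---|---|---|---|---|
| 10/9 | 0.10 | 5 or 6 | 0.468 or 0.450 | 0.425 |
| 4/3 | 0.25 | 3 or 4 | 0.392 or 0.390 | 0.3125 |
| 5/3 | 0.40 | 2 or 3 | 0.375 or 0.290 | 0.200 |

At load $4/3$, an operator who offers forty slots sees at most four of them used. About 61% of the gain from tolling is nevertheless recovered.

Their baseline demand is triangular, on a centered support of length $3T/4$. Under (Q), the three widths $25T/162$, $56T/81$ and $25T/162$ satisfy (2) and (3). This equilibrium has $L/R\approx0.33$.

## 7. Discussion

### 7.1 Role of Voluntariness and Single-Peakedness

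Neither hypothesis can be dropped from Theorem 5.2(a). Take $c(z)=\beta z^2$ and $T=1$, and let $\sigma$ be the covariance of $\theta$ and $\tau(\theta)$. If everyone selects the same slot, then

$$
L=2\beta N\sigma,\qquad R=2\beta N\big(\tfrac1{12}-\sigma\big).
$$

First let $\nu$ increase linearly from zero on $[1/6,2/3]$. Then $\vartheta(t)=1/6+\sqrt t/2$ and $\sigma=1/30$. Only the second inequality in (3) holds. Hence everyone selecting the first slot is an equilibrium that is not voluntary, and it has $L=2R/3$.

Next let $\nu$ be symmetric on $[1/3,2/3]$, with its mass concentrating at the two endpoints. The toll remains nonnegative, and Lemma 3.1 does not use single-peakedness. Both inequalities in (3) hold, so complete pooling is a voluntary equilibrium. Here $\sigma\to1/24$ and $L/R\to1$.

### 7.2 Role of Cost Symmetry

Now let $c(z)=\beta z^2$ for $z\ge0$ and $c(z)=\gamma z^2$ for $z<0$, with $\gamma>\beta>0$. Put $r=\sqrt{\beta/\gamma}$.

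**Proposition 7.1 (Asymmetric cost).** Fix $\beta,\gamma,\mu,T$, and let demand be uniform.

(a) For every $M$, every equilibrium has an interval of length at least $r(1-r)T/(1+r)$. As $\eta\to0$, we have $L/R=\Omega(1/\eta)$, uniformly over menus and equilibria.

(b) Suppose the operator instead enforces the window $[-\eta T,\,T-\eta T]$ and offers $M\ge1+2/\eta$ slots. Then equilibria exist, and $L/R=O(\eta)$ uniformly over them. Here $J^*$ and $R$ still refer to the DSO window.

*Proof.* Appendix A.8.

Users who fear lateness respond to an uncertain arrival time by taking a safety margin, as in Noland and Small (1995). In the DSO window, this makes them crowd into early slots. In the earlier window, it makes them accept the early arrivals that capacity requires.

The equilibria in (b) are not voluntary, because the latest users would prefer to pass after the window closes. The constant in (b) also diverges as $\gamma\downarrow\beta$, in agreement with Theorem 5.2(b).

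## 8. Conclusion

Under single-peaked demand, removing the toll from the slot mechanism causes users to pool into boundedly many slots. For the symmetric quadratic cost, the voluntary equilibria leave no user worse off than the queue in expectation. They recover at least half of the gain from tolling, which is the best guarantee possible without money.

We prove the constant one half only for that cost. For the asymmetric quadratic cost, the placement of the window is decisive under light uniform congestion. The best window at a general load remains to be determined.

## Appendix A. Proof Details

For $w>0$ define

$$
A(u,w)=\frac1w\int_0^wc(u+x)\,dx,\qquad B(u,w)=\frac1w\int_0^wc(u-x)\,dx .
$$

Condition (E2) reads $A(u_i,W_i)=B(u_i,W_{i+1})$.

### A.1 Proof of Lemma 2.1

(a) On $(0,T)$ we have $u'=\mu/\nu(\vartheta)-1$. By single-peakedness, $\{u'<0\}$ is an open interval. To its left, $u\ge u(0)=\theta^->0$. To its right, $u\le u(T)=\theta^+-T<0$.

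Hence $u$ has a single zero $t^\circ$, and $u'(t^\circ)<0$. Compactness gives $\kappa$. Since $\vartheta$ increases and fixes $t^\circ$, the sign pattern of $u$ places $\vartheta(t)$ between $t$ and $t^\circ$. This gives the upper bound.

(b) The derivative $p'=c'(u)$ has the sign of $u$, and $p(0)=p(T)=0$. So $p>0$ on $(0,T)$.

The $t$-derivative of $c(\theta-t)+p(t)$ is $c'(\vartheta(t)-t)-c'(\theta-t)$, which has the sign of $\vartheta(t)-\theta$. The unique minimizer is therefore $\tau(\theta)$. The remaining claims follow by differentiating and evaluating $V(\theta)=c(\theta-\tau(\theta))+p(\tau(\theta))$. ∎

### A.2 Proof of Lemma 3.1

Consider two slots with distinct intervals, either of which may be a point. The expected cost of the earlier slot minus that of the later one is strictly increasing in $\theta$, because $c'$ is strictly increasing. We call this property single crossing.

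*Necessity.* By single crossing, higher types select weakly later used slots. The loads then force the cutoffs to be $b_i=\vartheta(t_i)$. Continuity in $\theta$ gives (E2) and (E3).

An unused slot between the $i$th and $(i+1)$th used slots would offer the sure time $t_i$. Mix the lotteries of these two used slots with weights proportional to $W_{i+1}$ and $W_i$, respectively. The mixture has mean $t_i$, and by (E2) it costs type $b_i$ exactly $C_i(b_i)$. Strict Jensen gives $c(b_i-t_i)<C_i(b_i)$, so all types near $b_i$ would deviate. This proves (E1).

*Sufficiency.* By (E2) and single crossing, each $\theta\in[b_{i-1},b_i]$ satisfies

$$
C_1(\theta)\ge\dots\ge C_i(\theta)\le\dots\le C_K(\theta).
$$

By (E1), unused slots offer only the times $0$ and $T$. By (E3) and single crossing, whenever these times are offered they cost at least $C_1(\theta)$ and $C_K(\theta)$, respectively.

*Proof of (1).* If $b_i\le t_{i-1}$, then $c(b_i-t)$ is strictly increasing in $t$ across both intervals, which contradicts (E2). The case $b_i\ge t_{i+1}$ is symmetric. Thus $t_{i-1}<b_i<t_{i+1}$. ∎

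This proof uses neither single-peakedness nor the position of the window.

### A.3 Proof of Theorem 3.1

*Step 1: Existence.* A nonatomic game with finitely many actions has an equilibrium if costs are measurable in the player and continuous in the vector of action loads (Schmeidler 1973). Our costs are jointly continuous, including at zero loads.

*Step 2: Even costs.* For $u\ge0$, we have $B(u,w)\le A(u,w)$, and $A(u,\cdot)$ is strictly increasing. So (E2) and $u_i\ge0$ imply $W_i\le W_{i+1}$. Symmetrically, $u_i\le0$ implies $W_i\ge W_{i+1}$.

Let $2\le i\le K-1$. If $t_{i-1}\le t^\circ$, then by (1),

$$
2W_i\ge W_1+W_2=t_2>b_1>\theta^- .
$$

Otherwise $2W_i\ge W_{K-1}+W_K>T-\theta^+$. These $K-2$ widths sum to at most $T$, which gives the stated bound.

*Step 3: Other costs, boundaries just after $t^\circ$.* Let $\beta$ and $\gamma$ be the limits of $c(z)/z^2$ as $z\downarrow0$ and $z\uparrow0$. Reversing time if necessary, assume $\gamma\ge\beta$. Choose $\gamma'\in(\gamma/(1+\kappa),\gamma)$. Then choose $\ell\in(0,T-t^\circ)$ so small that

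$$
c(z)\le(1+\kappa)\gamma'z^2\ \text{ on }[-2\ell,2\ell],\qquad c(z)\ge\gamma'z^2\ \text{ on }[-2\ell,0].
$$

Put $q=1-\kappa$. We claim that

$$
t^\circ\le t_{i-1}<t_i\le t^\circ+\ell\quad\Longrightarrow\quad W_{i+1}<qW_i. \tag{6}
$$

Here $u_i<0$, and $y=|u_i|/W_i$ lies in $[\kappa,1)$ by Lemma 2.1 and (1). Suppose $W_{i+1}\ge qW_i$. Since $B(u_i,\cdot)$ increases, $B(u_i,qW_i)\le A(u_i,W_i)$. Therefore

$$
y^2+qy+\frac{q^2}3\le(1+\kappa)\Big(y^2-y+\frac13\Big)\le y^2-y+\frac{1+\kappa}3 .
$$

This gives $(1+q)y\le\kappa(2+q)/3<\kappa$, contradicting $y\ge\kappa$. So (6) holds.

If two boundaries lay in $[t^\circ,t^\circ+\kappa\ell]$, induction with (6) would bound every later boundary by

$$
t^\circ+\kappa\ell(1+q+q^2+\cdots)=t^\circ+\ell<T.
$$

This contradicts $t_K=T$. So that interval contains at most one boundary.

*Step 4: The remaining boundaries.* There are constants $k,k'>0$ with $kz^2\le c(z)\le k'z^2$ on $[-T,T]$. Condition (E2) then gives

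$$
W_{i+1}\le\Lambda(W_i+|u_i|),\qquad \Lambda=\sqrt{12k'/k}.
$$

Hence, if $t_{i-1}$ and $t_i<T$ lie within distance $x$ of $t^\circ$, then $t_{i+1}$ lies within distance $(1+3\Lambda)x$ of it.

Take $x=\kappa\ell/(1+3\Lambda)^2$. Suppose $[t^\circ-x,t^\circ)$ contains two boundaries. Starting from the last two and applying the estimate twice, we obtain two boundaries in $[t^\circ,t^\circ+\kappa\ell]$. This contradicts Step 3.

So at most two boundaries lie within distance $x$ of $t^\circ$. Every other interior boundary has $|u_i|\ge\kappa x$, and by (1) it borders an interval longer than $\kappa x$. There are at most $T/(\kappa x)$ such intervals. Thus $K\le3+2T/(\kappa x)$.

*Step 5: Consequences.* If $M>\bar K$, some slot is unused. By Lemma 3.1, the equilibrium partitions are then exactly those satisfying (E2) and at least one of the two inequalities in (E3). This description does not involve $M$.

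Since $\int V\nu=J^*+R$, we have

$$
L=\sum_i\int_{b_{i-1}}^{b_i}\frac{\nu(\theta)}{W_i}\int_{t_{i-1}}^{t_i}\big[c(\theta-t)+p(t)-V(\theta)\big]\,dt\,d\theta .
$$

This expression extends continuously to the compact set of partitions into $\bar K$ possibly degenerate intervals. It is positive everywhere on that set by Lemma 2.1(b), so its minimum is positive. ∎

### A.4 Proof of Theorem 4.1

*Step 1: Existence under (Q).* Minimize

$$
\Phi=\frac\beta3\sum_{i=1}^KW_i^2+\sum_{i=1}^{K-1}p(t_i)
$$

over partitions with at most $\bar K+1$ intervals. To see that the minimum is attained, first minimize over the compact set of partitions into $\bar K+1$ possibly degenerate intervals. Deleting repeated points does not raise $\Phi$, since $p\ge0$. Padding a partition with copies of $0$ does not change $\Phi$, since $p(0)=0$.

At a minimizer without repeated points, the condition $\partial\Phi/\partial t_i=0$ is exactly (2). Theorem 3.1 then gives $K\le\bar K$, so one more point may be inserted. Inserting it at a small $\varepsilon>0$ changes $\Phi$ by

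$$
2\beta\varepsilon\,(\theta^--W_1/3)+o(\varepsilon).
$$

Minimality gives $W_1\le3\theta^-$. Inserting the point at $T-\varepsilon$ and using $p(T)=0$ gives the other inequality in (3). By Lemma 3.1, the partition is a voluntary equilibrium for every $M\ge K$.

*Step 2: Existence under (S).* Apply Schmeidler's theorem to the types below $T/2$. When their loads are $(d_j)$, evaluate their costs at the loads $(d_j+d_{M+1-j})$. Whenever type $\theta$ selects slot $j$, let type $T-\theta$ select slot $M+1-j$.

By symmetry, this is an equilibrium of the full game with symmetric loads. If $M>\bar K$, then (E1) forces one end slot to be unused. By symmetry both are unused, so the equilibrium is voluntary.

*Step 3: Maximum principle.* Fix any equilibrium and put $H=U-V$. Under (S), take $m=T/2$, which equals $t^\circ$. Let $\theta\in(b_{i-1},b_i]$ with $\theta\le m$, and set

$$
w=\theta-b_{i-1},\qquad v=\tau(\theta)-t_{i-1},\qquad \bar z=\tfrac12\big[u_{i-1}+u(\tau(\theta))\big].
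$$

Let $\xi,\xi'$ be independent and uniform on $[-\frac12,\frac12]$. Put $X=w\xi-v\xi'$ and $Y=(w-v)\xi$.

For $x\in(b_{i-1},\theta)$, the derivative $U'(x)$ is the mean of $c'(x-t)$ over $t\in[t_{i-1},t_i]$. Restricting $t$ to the initial segment $[t_{i-1},\tau(\theta)]$ can only raise this mean. Hence

$$
U(\theta)-U(b_{i-1})\le w\,\mathbb E\,c'(\bar z+X).
$$

The map $\tau$ is convex on $[\theta^-,m]$, so it lies below its chord over $[b_{i-1},\theta]$. By Lemma 2.1(b),

$$
V(\theta)-V(b_{i-1})\ge w\,\mathbb E\,c'(\bar z+Y).
$$

Under (Q), both expectations equal $2\beta\bar z$.

Under (S), we have $\bar z\ge0$. The function $c'$ is locally absolutely continuous, with a derivative that is even and nonincreasing in $|z|$. Since $|\bar z-x|\le\bar z+x$ for $x\ge0$, the function

$$
g(x)=\tfrac12\big[c'(\bar z+x)+c'(\bar z-x)\big]
$$

is nonincreasing on $[0,\infty)$. The density of $X$ is at most $1/\max\{w,v\}$, so

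$$
\Pr(|X|\le x)\le\min\Big\{1,\frac{2x}{\max\{w,v\}}\Big\}\le\Pr(|Y|\le x).
$$

Both variables are symmetric about zero. Therefore

$$
\mathbb E\,c'(\bar z+X)=\mathbb E\,g(|X|)\le\mathbb E\,g(|Y|)=\mathbb E\,c'(\bar z+Y).
$$

In either case $H(\theta)\le H(b_{i-1})$. Induction on $i$ gives $H(\theta)\le H(\theta^-)$ for all $\theta\le m$. Reversing time gives $H(\theta)\le H(\theta^+)$ for all $\theta\ge m$.

By Lemma 2.1(b), voluntariness says precisely that $H(\theta^-)\le0$ and $H(\theta^+)\le0$. This proves (b). ∎

### A.5 Proof of Theorem 5.1

By incentive compatibility, $U(\theta)-\beta\theta^2$ is a minimum of affine functions with bounded slopes $-2\beta\,\mathbb E t_{\theta'}$. So $U$ is Lipschitz, and $U'(\theta)=2\beta(\theta-\mathbb Et_\theta)$ almost everywhere. Expanding the square gives

$$
\beta\,\mathbb E\big[(t_\theta-m)^2-(\theta-m)^2\big]=U(\theta)-\mathbb Ey_\theta-(\theta-m)U'(\theta). \tag{7}
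$$

We integrate (7) against $\nu$. Since $N=\mu T$, the arrival rate equals $\mu$ almost everywhere in the window. Using $\vartheta=t+u$, $p'=2\beta u$ and $p(0)=p(T)=0$, the left side becomes

$$
\beta\mu\int_0^T\big[(t-m)^2-(\vartheta(t)-m)^2\big]dt
=-J^*-\mu\int_0^T(t-m)p'(t)\,dt=R-J^* .
$$

For the right side, Stieltjes integration by parts gives

$$
\int U\,d\zeta=\int\big[U+(\theta-m)U'\big]\nu\,d\theta .
$$

The right side of (7) therefore integrates to $2J-Q-\int U\,d\zeta$. Hence

$$
2L=R+Q+\int U\,d\zeta-3J^* . \tag{8}
$$

By Lemma 2.1(b), the assignment $t_\theta=\tau(\theta)$, $y_\theta=p(\tau(\theta))$ satisfies Definition 5.1. It has $U=V$ and $L=Q=R$, so (8) gives $\int V\,d\zeta=3J^*$. Substituting this into (8) gives (4). ∎

### A.6 Proof of Theorem 5.2

(a) A voluntary equilibrium has $Q=0$, and $U\le V$ by Theorem 4.1. Since $\zeta\ge0$, identity (4) gives $L\le R/2$. For equality, take $\omega=\pi/(K+1)$ in Proposition 6.1. Then $\sin(K\omega/2)=\cos(\omega/2)$, so (5) gives $L/R=1/2$. Also $\eta\to0$ as $K\to\infty$.

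(b) The first inequality follows from (8), because $Q$, $U$ and $\zeta$ are nonnegative. The function $u$ is absolutely continuous with $u'\ge-\eta$, and $p\ge0$. Hence

$$
J^*=\frac\mu2\int_0^Tu\,p'\,dt=-\frac\mu2\int_0^Tp\,u'\,dt\le\frac\eta2R ,
$$

which gives the second inequality.

Now let $\nu$ be symmetric, take $m=T/2$, and allow arbitrary real arrival times. Incentive compatibility makes $\mathbb Et_\theta$ nondecreasing, hence bounded on $[\theta^-,\theta^+]$. So (7) still holds. Among arrival densities of mass $N$ bounded by $\mu$, the second moment about $T/2$ is smallest for $\mu\mathbf 1_{[0,T]}$. The integrated left side of (7) is thus at least $R-J^*$. So (8) holds with "$\ge$", which suffices.

The final assertion follows by letting $\eta\to0$ along uniform demands. ∎

### A.7 Proof of Proposition 6.1

Here $u(t)=-\eta(t-T/2)$ and $R=\beta\eta NT^2/6$. With $x_i=t_i-T/2$, equation (2) becomes

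$$
x_{i+1}+x_{i-1}=2\cos\omega\;x_i,\qquad x_0=-T/2,\quad x_K=T/2 .
$$

Extend $x_i$ and $W_i=x_i-x_{i-1}$ to all integers by this recurrence. The two inequalities in (3) then read $W_0\le0$ and $W_{K+1}\le0$.

The sequence $W_i$ is a sinusoid whose phase advances by $\omega<\pi$ at each step. Positivity of $W_1,\dots,W_K$ forces their phases into one open arc of length $\pi$. So $(K-1)\omega<\pi$. In particular $K\omega<2\pi$ and $K<M$, so at least one inequality in (3) holds in any equilibrium.

If $K\omega=\pi$, then $W_0=-W_K<0$ and $W_{K+1}=-W_1<0$, so the equilibrium is voluntary. Otherwise $\sin K\omega\ne0$, and the boundary values force the partition in (5).

For every $K$ with $(K-1)\omega<\pi$, the partition in (5) solves the recurrence and has

$$
W_i=\frac{T\sin(\omega/2)}{\sin(K\omega/2)}\cos\Big(\Big(i-\frac{K+1}2\Big)\omega\Big).
$$

These widths are positive for $1\le i\le K$. Also $W_0=W_{K+1}$, and this number is nonpositive exactly when $(K+1)\omega\ge\pi$. This proves the claims about voluntariness and the values of $K$.

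With $m=T/2$, the measure $\zeta$ has mass $N/2$ at each of $\theta^-$ and $\theta^+$. At both points $U-V=\beta W_0W_1/3$. By (4),

$$
\frac LR=\frac12+\frac{W_0W_1}{\eta T^2}.
$$

Formula (5) follows from $\sin^2(\omega/2)=3\eta/4$ and

$$
\cos\frac{(K+1)\omega}2\,\cos\frac{(K-1)\omega}2=\cos^2\frac\omega2-\sin^2\frac{K\omega}2 .\qquad∎
$$

### A.8 Proof of Proposition 7.1

In the DSO window, $u(t)=\eta(t^\circ-t)$. The condition $p(T)=0$ gives $t^\circ=T/(1+r)$. Integration gives

$$
R=\frac{2\beta\eta NT^2}{3(1+r)^2},\qquad J^*\le\gamma N\eta^2T^2 .
$$

(a) For $u\le0\le x$, we have

$$
c(u+x)\le\gamma u^2+\beta x^2,\qquad c(u-x)\ge\gamma u^2+\gamma x^2 .
$$

So (E2) gives $W_{i+1}\le rW_i$ at every interior boundary $t_i\ge t^\circ$. Let $j$ be the first index with $t_j\ge t^\circ$. Then

$$
\frac{rT}{1+r}=T-t^\circ\le\sum_{i\ge j}W_i\le\frac{W_j}{1-r}.
$$

This slot holds a mass $\mu W_j$ of users, each with expected cost at least $\beta W_j^2/12$. So $J$ is bounded below by a positive constant. Since $J^*=O(\eta^2)$ and $R=\Theta(\eta)$, the claim follows.

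(b) The existence argument and Lemma 3.1 apply to the shifted window. In that window, the earliness of every user under the sorted assignment lies in $[\eta t^\circ,\,2\eta T]$. Let $u_i$ now denote this earliness at the $i$th boundary.

By (1), $W_{i+1}>\eta t^\circ>\eta T/2$ for $1\le i<K$. So $K<1+2/\eta\le M$, and an end slot of the menu is unused. It cannot be the last slot, because $\theta^+$ lies beyond the window and strictly prefers its endpoint. So the first slot is unused, and (E3) gives $B(u_0,W_1)\le c(u_0)$.

The function $\sqrt c$ is $\sqrt\gamma$-Lipschitz. Minkowski's inequality gives

$$
\sqrt{A(u,w)}\le\sqrt{\beta/3}\,w+\sqrt\gamma\,|u|,\qquad
\sqrt{B(u,w)}\ge\sqrt{\gamma/3}\,w-\sqrt\gamma\,|u| .
$$

With $W_0=0$, conditions (E2) and (E3) therefore imply

$$
W_{i+1}\le rW_i+4\sqrt3\,\eta T\qquad(0\le i<K).
$$

Thus every width is at most $4\sqrt3\,\eta T/(1-r)$. A user's sorted arrival time lies in its own interval, so the user arrives within $9\eta T/(1-r)$ of its preferred time. Hence

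$$
L\le J\le\frac{81\gamma N\eta^2T^2}{(1-r)^2},
$$

and $L/R=O(\eta)$. ∎
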